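# Incentive Mechanism Design for Federated Learning with Hidden Participation Levels: A Vanishing Bias Pays for Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning (FL) with randomized participation, each client chooses a probability of taking part in a round. The mechanism of Luo et al. divides each update by this probability to keep the model unbiased, and it may charge clients who value the model. However, a server observes attendance, not probabilities. This paper studies the game in which the aggregation weights are fixed before the clients choose, and finds that the server gains from this restriction. With zero budget and $R$ rounds, the unbiased mechanism certifies an excess loss no better than order $R^{-2/3}$. Federated averaging with fixed weights and bi-directional prices attains order $R^{-4/5}$ on smooth, strongly convex problems whose value-weighted gradient at the optimum is nonzero. The reason is that a small bias has a second-order effect on the loss and a first-order effect on what clients will pay. We obtain the leading constant and show that the best design in our family assigns one fifth of the loss to bias. On a Gaussian task, we determine the optimal equilibrium rate for every budget up to one. At zero budget, the exponent $4/5$ is optimal among all training rules whose loss has a polynomially bounded second moment. Rare large losses gain exactly a further factor of order $(\log R)^{1/5}$.

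## I. Introduction

Federated learning (FL) trains a shared model on data that stay with the clients [2]. Training is costly, so the server must give the clients a reason to take part. Luo et al. [1] model this as a Stackelberg game. The server posts a price for each client, and client $n$ replies with a *participation level* $q_n$, its probability of attending each round. Clients also have an *intrinsic value* for the model, so some of them accept negative prices. This income can support training even when the server has no budget.

The model in [1] is kept unbiased by weighting client $n$'s update with $1/q_n$. When a client considers a different level, its utility is evaluated with the weight adjusted accordingly. The server is thus assumed to see the probability that the client chooses. A server that simply announces a target level and weights by that target plays a different game, because a deviation now biases the model. This leads to our first question.

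**Question 1:** *What does the server lose when it must fix the aggregation weights before the clients choose their hidden participation levels?*

It turns out that the server gains. Suppose that every client participates at a level of order $q$, so that the statistical error is of order $1/(Rq)$. With unbiased aggregation, a client only affects this error, and the server can collect an amount of the same order. Balancing this income against a cost of order $q^2$ gives $q\asymp R^{-1/3}$.

With fixed weights, a bias of size $(Rq)^{-1/2}$ changes the loss only by a constant factor. Yet clients whose data correct the bias will pay in proportion to its *size* rather than its square. The same balance now gives $q\asymp R^{-1/5}$. Since the training rule affects incentives so strongly, we also ask how far this can go.

**Question 2:** *What is the best accuracy that any training rule can finance through linear prices when participation levels are hidden?*

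Our contributions are the following.

- *Equilibrium under Fixed Weights:* We characterize the limiting equilibrium for the true expected loss of federated averaging (FedAvg), without replacing the loss by a bound (Theorems 1 and 2).
- *Faster Self-Financed Training:* We give explicit weights and prices that need no budget and attain loss $\Theta(R^{-4/5})$, with an exact leading constant (Theorem 3). The unbiased mechanism's guarantee is $\Omega(R^{-2/3})$ (Proposition 1).
- *Pricing without Data Knowledge:* When the clients' gradients at the optimum are affinely independent, two nonzero prices suffice, and they depend only on two clients' values (Corollary 1).
- *Matching Lower Bounds:* On a Gaussian task, we find the optimal rate for three classes of training rules, including the logarithmic factor (Theorem 4).

## II. Related Works

The closest work is [1], whose costs, intrinsic values and linear prices we retain. Other FL mechanisms use budget-balanced transfers based on observed contributions [6], [7], or update the weights from reported data sizes [8]. Algorithms for unknown participation [3]–[5] treat availability as exogenous and aim to remove its bias. It is known that uncorrected FedAvg minimizes a re-weighted objective [3]. We study the incentives created by that re-weighting.

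For regression with strategic data sources, Gast et al. [9] show that generalized least squares need not be the best linear unbiased estimator at equilibrium. The possible improvement is a factor independent of the number of agents, and the equilibrium rate remains degraded [10]. We obtain a polynomial improvement in the number of rounds, and show that its exponent is optimal.

Committing to a statistically suboptimal rule for its incentive effects is an established idea [14], [15]. In collaborative learning, it appears as minimum precision requirements [11], accuracy shaping [12], and corruption of shared data [13]. Our main mechanism gives every client the same model, obtained by ordinary weighted averaging.

Several of our tools are classical. We use potential games [19], as in [9], [10], and the linearization of averaged stochastic gradient descent (SGD) [20]. The lower bounds use the likelihood-ratio method of moral hazard [16], with a second-moment estimate in the spirit of [23]. The rule that gains the logarithm follows Mirrlees' idea of punishing rare outcomes [17]. The incentive benefit of perfectly complementary efforts is known for partnerships [18]. To our knowledge, the financing effect of aggregation bias and the rates below are new.

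Section III defines the game, and Section IV analyzes convergence. Section V solves the two stages. Section VI compares all training rules, and Section VII concludes.

## III. Federated Learning and Game Model

### A. FL with Hidden Participation Levels

There are $N\ge2$ clients with losses $F_n:\mathbb R^d\to\mathbb R$ and weights $a_n>0$ that sum to one. The global loss $F=\sum_n a_nF_n$ has minimizer $w^*$ and minimum $F^*$.

Before training, client $n$ chooses $q_n\in[0,\bar q]$. The cap $\bar q\in(0,1)$ reflects intermittent availability. The attendance indicators $I_n^r\sim\mathrm{Bernoulli}(q_n)$ are independent over clients and rounds $r=0,\dots,R-1$. Let $K_n=\sum_r I_n^r$.

A *training rule* maps the observed attendance and updates to a model $w^{\rm out}$. It does not receive $q$. Write

$$\ell=F(w^{\rm out})-F^*,\qquad \mathcal L(q)=\mathbb E_q[\ell].$$

We require a finite expected loss under each attendance pattern, so $\mathcal L$ is a polynomial in $q$.

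Our main rule is *fixed-weight FedAvg*. The server announces targets $\hat q_n>0$. Each attending client takes $E$ local SGD steps of size $\eta$ from $w^r$ and returns $w_n^{r+1}$. The server sets

$$w^{r+1}=w^r+\sum_n I_n^r\frac{a_n}{\hat q_n}\big(w_n^{r+1}-w^r\big),\qquad w^{\rm out}=\frac2R\sum_{r=R/2}^{R-1}w^r, \tag{1}$$

where $R$ is even. The aggregation step is that of [1], with $\hat q_n$ in place of $q_n$.

### B. Stackelberg Game Formulation

*1) Clients' Decision Problem:* Client $n$ receives $P_nK_n/R$, where the price $P_n$ may be negative. Up to an additive constant, its utility is

$$U_n(q)=P_nq_n-c_nq_n^2-v_n\mathcal L(q), \tag{2}$$

with cost parameter $c_n>0$ and intrinsic value $v_n>0$. A client can avoid all charges by choosing $q_n=0$. An *equilibrium* is a pure Nash equilibrium of (2).

*2) Server's Decision Problem:* The server commits to a rule and to prices. It seeks an equilibrium with small $\mathcal L(q)$ subject to $\sum_nP_nq_n\le B$. We call an equilibrium *self-financed* if $\sum_nP_nq_n\le0$. As in [1], the parameters of the game are common knowledge.

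We let $R\to\infty$ with the clients, $E$ and $w^0$ fixed. Unsubscripted $c$ and $C$ denote positive constants independent of $R$ and $B$, which may change between lines.

### C. The Limit of Robust Training

Call a nonnegative loss function *robust* if, for a constant $\kappa$,

$$\mathcal L(q)\le\frac{\kappa}{R\min_nq_n}\quad\text{for all }q. \tag{3}$$

**Proposition 1.** *If the loss in (2) is robust, every equilibrium within budget $B\ge0$ satisfies $\min_nq_n\le C(\sqrt B+R^{-1/3})$. This holds even if the server observes $q$.*

*Proof.* Assume $q_{\min}=\min_nq_n>0$. Client $n$ does not gain by halving $q_n$, so

$$\tfrac12P_nq_n-\tfrac34c_nq_n^2\ge-\frac{2\kappa v_n}{Rq_{\min}}.$$

Summing over $n$ gives $q_{\min}^2\le C\big(B+1/(Rq_{\min})\big)$. ∎

**Remark:** The game in [1] replaces $\mathcal L$ by the bound $R^{-1}\big(\alpha_0\sum_n(1-q_n)a_n^2G_n^2/q_n+\beta_0\big)$, where $\alpha_0$, $\beta_0$ and $G_n$ are positive constants. This bound is of order $1/(Rq_{\min})$. Its equilibrium value at $B=0$ is therefore $\Omega(R^{-2/3})$, whatever the prices. Section VI shows that the true loss can obey the same limit.

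## IV. Convergence Analysis for Fixed Aggregation Weights

### A. Key Assumptions

**Assumption 1.** *Each $F_n$ is $\mu$-strongly convex and $L$-smooth, and has a Lipschitz Hessian.*

**Assumption 2.** *The stochastic gradient $g_n(w;\xi)$ is unbiased, uses a fresh sample $\xi$ at each step, and is $L$-Lipschitz in $w$ for every $\xi$. Moreover, $0<\mathbb E\|g_n(w^*;\xi)\|^8<\infty$.*

Regularized logistic regression with minibatches is a standard example. Let $\bar g_n(w)$ be the mean of $E$ independent stochastic gradients at $w$. Define

$$z_n=\nabla F_n(w^*),\qquad H=\nabla^2F(w^*),\qquad S_n(w)=\mathbb E[\bar g_n(w)\bar g_n(w)^\top],$$

$$A_n=a_n^2\operatorname{tr}\big(H^{-1}S_n(w^*)\big)>0,\qquad Z=\operatorname{span}\{z_1,\dots,z_N\}.$$

Since $\sum_na_nz_n=0$, we have $\dim Z\le N-1$.

A *design* is a pair $y\in(0,\infty)^N$, $p\in\mathbb R^N$. With $s=R^{-1/5}$, it specifies

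$$\hat q=sy,\qquad P=sp,\qquad \eta=s^4/E.$$

We write the actual levels as $q=sx$, and put $t=\sum_nx_n$ and $\omega_n=a_n/y_n$. Constants may depend on the design.

### B. Model Bias

For $x\ne0$, let $w_x$ minimize $F_x=\sum_n\omega_nx_nF_n$, and set

$$H_x=\nabla^2F_x(w_x),\qquad b_x=w_x-w^*,\qquad \Phi(x)=F(w_x)-F^*.$$

The function $F_x$ is $ct$-strongly convex and $Ct$-smooth. The bias $b_x$ is uniformly bounded and is unchanged when $x$ is rescaled. Implicit differentiation gives

$$\partial_n\Phi(x)=-\omega_n\big\langle H_x^{-1}\nabla F(w_x),\nabla F_n(w_x)\big\rangle,\qquad \langle x,\nabla\Phi(x)\rangle=0. \tag{4}$$

**Lemma 1.** *Let $x,x'\ge0$, $x\ne0$, and $\|x'-x\|_1\le t/2$. Then*

1. *$\|b_{x'}-b_x\|\le C\|x'-x\|/t$;*
2. *$|\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle|\le C\|x'-x\|^2/t^2$;*
3. *$\max_n\big(-\partial_n\Phi(x)\big)\ge c\|b_x\|/t$.*

*Proof.* See Appendix A. ∎

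Part 3 says that some client can always reduce the loss at a rate proportional to the bias.

### C. Main Convergence Result

**Theorem 1 (Expected Loss under Arbitrary Levels).** *Fix $t_0>0$. For large $R$, uniformly over feasible $x$ with $t\ge t_0$,*

$$\mathcal L(sx)=\Phi(x)+s^4V(x)+O\big(s^{5/2}\|b_x\|+s^{9/2}\big), \tag{5}$$

*where*

$$V(x)=\sum_n\omega_n^2x_n\operatorname{tr}\big(\nabla^2F(w_x)H_x^{-1}S_n(w_x)H_x^{-1}\big).$$

*In addition, $(\mathbb E\ell^2)^{1/2}\le C(\|b_x\|^2+s^4)$.*

*Proof.* See Appendix B. ∎

Two features of this expansion matter for the game.

- The function $V$ is continuous and bounded on $\{t\ge t_0\}$. If $x$ is proportional to $y$, then $\Phi(x)=0$ and $V(x)=\sum_nA_n/x_n$.
- When the bias is $O(s^2)$, the remainder is $o(s^4)$. This lets us evaluate small deviations without differentiating the remainder.

## V. Stackelberg Equilibrium Analysis

### A. Clients' Decision at Stage II

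Define the strictly concave function $W$ and the cone $\mathcal C$ of bias-free profiles by

$$W(x)=\sum_n\frac{p_nx_n-c_nx_n^2}{v_n},\qquad \mathcal C=\Big\{x\ge0:\sum_n\omega_nx_nz_n=0\Big\}.$$

Let $x^*$ maximize $W$ over $\mathcal C$. The design is *admissible* if $x^*\ne0$.

A unilateral deviation changes $U_n/v_n$ and the potential $s^2W(x)-\mathcal L(sx)$ by the same amount. Hence every maximizer of the potential is an equilibrium. A sequence of equilibria, indexed by $R$, is *active* if $\liminf t>0$. This means that total participation is not a vanishing fraction of the target.

**Theorem 2 (Limiting Equilibrium).** *For an admissible design, potential maximizers exist and form an active sequence. Along every active sequence,*

$$x\to x^*,\qquad \|b_x\|=O(s^2),\qquad \mathcal L=\Theta(s^4).$$

*Every limit point $\beta$ of $b_x/s^2$ satisfies $H_{x^*}\beta\in Z$ and*

$$p_n-2c_nx_n^*+v_n\omega_n\langle H_{x^*}^{-1}H\beta,z_n\rangle\le0, \tag{6}$$

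*with equality whenever $x_n^*>0$. Along the corresponding subsequence,*

$$\mathcal L/s^4\to\tfrac12\beta^\top H\beta+V(x^*). \tag{7}$$

*Proof.* See Appendix C. ∎

Thus the clients remove the bias to leading order on their own. The remaining bias acts as the Lagrange multiplier of the constraint $x\in\mathcal C$.

### B. Server's Decision at Stage I

The server's income is governed by the *value-weighted gradient*

$$h=\sum_nv_na_nz_n.$$

Suppose that $h\ne0$. If some $z_n$ is nonzero, this excludes only a proper linear subspace of value vectors. Put

$$\Gamma^2=h^\top H^{-1}h,\qquad J=\sum_n(c_nA_n^2)^{1/3},\qquad \sigma=\Big(\frac{8J^6}{\Gamma^2}\Big)^{1/5}.$$

For $\varepsilon>0$, consider the design

$$y_n=\frac J\sigma\Big(\frac{A_n}{c_n}\Big)^{1/3},\qquad \beta^*=\frac{2(1+\varepsilon)J^3}{\sigma^2\Gamma^2}H^{-1}h,\qquad p_n=2c_ny_n-\frac{v_na_n}{y_n}\langle\beta^*,z_n\rangle. \tag{8}$$

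**Theorem 3 (Self-Financed Training).** *The design (8) is admissible. Every active sequence is self-financed for all large $R$, and satisfies*

$$R^{2/5}b_x\to\beta^*,\qquad R^{4/5}\mathcal L\to\sigma+\frac{(1+\varepsilon)^2}{4}\sigma.$$

*Conversely, if $\dim Z=N-1$, every self-financed active sequence of every admissible design has $\liminf R^{4/5}\mathcal L\ge5\sigma/4$.*

*Proof.* We have $y\in\mathcal C$ and $\partial_nW(y)=-\omega_n\langle\beta^*,z_n\rangle$. So $\nabla W(y)$ is orthogonal to $\mathcal C$, and concavity gives $x^*=y$.

Since $H_y=H$, (6) gives $\langle\beta-\beta^*,z_n\rangle=0$ for all $n$ and every limit point $\beta$. Also $H(\beta-\beta^*)\in Z$. Hence $(\beta-\beta^*)^\top H(\beta-\beta^*)=0$, and $\beta=\beta^*$.

Direct substitution gives $\sum_nA_n/y_n=\sigma$ and $\sum_nc_ny_n^2=J^3/\sigma^2$. Therefore

$$s^{-2}\sum_nP_nq_n\to\frac{2J^3}{\sigma^2}-\langle\beta^*,h\rangle=-\frac{2\varepsilon J^3}{\sigma^2}<0.$$

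Finally, $\tfrac12\beta^{*\top}H\beta^*=(1+\varepsilon)^2\sigma/4$, and (7) gives the loss.

For the converse, $\dim Z=N-1$ makes $\mathcal C$ the ray through $y$. Thus $x^*=\tau y$ and $H_{x^*}=\tau H$ for some $\tau>0$. Let $D=\sum_nA_n/x_n^*$. Multiplying (6) by $x_n^*$ and summing, we get

$$\langle\beta,h\rangle=2\sum_nc_nx_n^{*2}-\sum_np_nx_n^*\ge2\sum_nc_nx_n^{*2}\ge\frac{2J^3}{D^2}. \tag{9}$$

The first inequality is the budget constraint, and the second is Hölder's inequality. By Cauchy–Schwarz, $\beta^\top H\beta\ge\langle\beta,h\rangle^2/\Gamma^2$. The limit in (7) is therefore at least $D+2J^6/(\Gamma^2D^4)$. The minimum of this expression is $5\sigma/4$, attained at $D=\sigma$. ∎

### C. Properties of the Equilibrium

The design (8) uses the inner products $z_i^\top H^{-1}z_j$. The next result achieves the same rate without them.

**Corollary 1 (Two Prices Suffice).** *Suppose $\dim Z=N-1$ and $v_i>v_j$. Take $y_n=1$ for all $n$, $p_j=1$, $p_i=-(v_i+v_j)/(2v_j)$, and all other prices zero. This design is admissible. Every active sequence is eventually self-financed and has $\mathcal L=\Theta(R^{-4/5})$.*

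*Proof.* The cone is the ray through $y$. Since $\sum_np_n/v_n=(v_i-v_j)/(2v_iv_j)>0$, we have $x^*=\tau y$ with $\tau>0$. Then $\sum_np_nx_n^*=\tau(v_j-v_i)/(2v_j)<0$, and Theorem 2 applies. ∎

These results give four design principles.

- *(Bias)* As $\varepsilon\to0$, bias accounts for one fifth of the loss, whatever the costs, values and data. When $\dim Z=N-1$, (9) shows that self-financing requires a bias of order $R^{-2/5}$.
- *(Intrinsic value)* The bias points in a direction that raises the value-weighted loss $\sum_nv_na_nF_n$. Clients whose participation corrects it accept lower prices, and on balance these are the clients with higher values.
- *(Bi-directional payment)* Optimality of $x^*$ along its ray gives $\sum_np_nx_n^*/v_n=2\sum_nc_nx_n^{*2}/v_n>0$. If no price is negative, or if all values are equal, it follows that $\sum_np_nx_n^*>0$. Active sequences of an admissible design then require a budget.
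- *(Data heterogeneity)* In Corollary 1, even unpaid clients participate at order $R^{-1/5}$. A client that falls behind creates a bias that the others cannot cancel by participating more.

## VI. Evaluation against All Training Rules

### A. Setup

A comparison of arbitrary rules requires an optimum that the server does not already know. We use the following *Gaussian task*. Let $d=E=1$, $w^0=0$, and

$$F_n(w)=\tfrac12(w-\theta_n)^2,\qquad g_n(w;\xi)=w-\theta_n-\xi.$$

All $\theta_n$ and all noise variables are independent standard normals. Nobody knows $\theta$ when choosing prices or levels, and $\mathcal L$ includes the expectation over $\theta$.

Each attendance reveals one sample $\theta_n+\xi$. A rule may be any randomized function of the attendance pattern and these samples. Given the pattern, the Bayes risk is $\tfrac12\sum_na_n^2/(1+K_n)$. By Jensen's inequality, every rule satisfies

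$$\mathcal L(q)\ge\frac12\sum_n\frac{a_n^2}{1+Rq_n}. \tag{10}$$

### B. Results

**Theorem 4 (Optimal Equilibrium Rates).** *Consider the Gaussian task with values that are not all equal, and fix a sufficiently large $\kappa$. Minimize $\mathcal L(q)$ over rules, prices and equilibria within budget $B$, subject to one restriction below. For large $R$, uniformly in $B\in[0,1]$, the infimum has the following order.*

| | Restriction | Optimal loss | Rule attaining it at $B=0$ |
|---|---|---|---|
| (a) | robustness (3) | $\big(R\sqrt B+R^{2/3}\big)^{-1}$ | posterior mean |
| (b) | $\mathbb E\ell^2\le\kappa(\mathbb E\ell)^2$ at the equilibrium | $\big(R\sqrt B+R^{4/5}\big)^{-1}$ | fixed-weight FedAvg |
| (c) | $\mathbb E\ell^2\le R^\kappa$ at the equilibrium | $\big(R\sqrt B+R^{4/5}(\log R)^{1/5}\big)^{-1}$ | attendance quota |

*The lower bounds hold for every $\kappa>0$ and all positive values.*

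*Proof.* See Appendix D. ∎

**Robustness.** Estimating the levels from attendance does not help if the resulting rule satisfies (3). Even the posterior mean, which is optimal for every fixed $q$, has zero-budget equilibrium loss larger than that of fixed-weight FedAvg by a factor of order $R^{2/15}$.

**Optimality.** At zero budget, fixed-weight FedAvg is rate-optimal among rules whose loss has standard deviation at most a constant times its mean.

**Punishment.** Part (c) permits deliberately bad outputs of any polynomial size. At zero budget, they gain only a factor of order $(\log R)^{1/5}$.

## VII. Conclusion and Future Work

Fixing the aggregation weights turns a vanishing bias into income for the server. This improves the self-financed rate from $R^{-2/3}$ to $R^{-4/5}$, and the new exponent is optimal in the sense of Theorem 4.

The results are asymptotic in $R$ for a fixed population, and we have not tested them experimentally. The improvement in order from fixed weights concerns small budgets, $B=o(R^{-2/5})$. We do not exclude inactive equilibria, although they cannot maximize the potential for large $R$. The constant $5\sigma/4$ is proved optimal only within our family of designs.

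The lower bounds for hidden levels also use $\bar q<1$, since a client who can guarantee attendance can be monitored exactly. Growing populations, and clients who revise their levels during training, are natural next steps.

## Appendix

### A. Proof of Lemma 1

On the segment from $x$ to $x'$, the total level lies in $[t/2,3t/2]$. We have $\partial_nw_x=-\omega_nH_x^{-1}\nabla F_n(w_x)$, which is $O(1/t)$. This proves part 1.

By Assumption 1, $H_x$ is $C$-Lipschitz on this segment, so $H_x^{-1}$ is $C/t^2$-Lipschitz. By (4), $\nabla\Phi$ is also $C/t^2$-Lipschitz. This proves part 2.

For part 3, write $b=b_x$. If $b=0$, then $\nabla\Phi(x)=0$, so assume $b\ne0$. For every vector $\pi\ge0$, (4) gives

$$\sum_n\frac{\pi_n}{\omega_n}\big(-\partial_n\Phi\big)=\Big\langle H_x^{-1}\nabla F(w_x),\sum_n\pi_n\nabla F_n(w_x)\Big\rangle. \tag{11}$$

With $\pi=a$, the right side is at least $c\|b\|^2/t$. This proves the claim when $\|b\|$ exceeds any fixed positive constant.

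For small $b$, Taylor expansion of $\nabla F_x$ at $w_x$ gives

$$-\sum_n\omega_nx_nz_n=H_xb+O(t\|b\|^2). \tag{12}$$

Every $z\in Z$ can be written as $\sum_n\pi_nz_n$ with $\pi\ge0$ and $\|\pi\|_1\le C\|z\|$. To see this, take coefficients depending linearly on $z$ and add a multiple of $a$, using $\sum_na_nz_n=0$.

Represent the left side of (12) in this way. Then $\|\pi\|_1\le Ct\|b\|$ and

$$\sum_n\pi_n\nabla F_n(w_x)=H_xb+O(t\|b\|^2).$$

The right side of (11) becomes $\langle\nabla F(w_x),b\rangle+O(\|b\|^3)$, which is at least $\mu\|b\|^2/2$ for small $b$. Dividing by $\sum_n\pi_n/\omega_n\le Ct\|b\|$ finishes the proof. ∎

### B. Proof of Theorem 1

Let $\delta^r=w^r-w_x$, and let $\mathbb E_r$ condition on the history before round $r$. Write $\|\cdot\|_{L^k}$ for the $L^k$ norm of a random vector. Feasibility gives $t\le N/s$.

*Step 1: One round.* Let $G_n^r$ be the mean of the $E$ stochastic gradients along client $n$'s local path, defined whether or not it attends. Let $\bar g_n^r(w)$ evaluate the same samples at a fixed $w$. Put $\Xi_n^r=1+\sum_{j=1}^E\|g_n(w^*;\xi_{n,j}^r)\|$, which has a finite eighth moment.

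Since $E$ is fixed, Lipschitz continuity and induction over the local steps give

$$\|G_n^r\|\le C(\Xi_n^r+\|\delta^r\|),\qquad \|G_n^r-\bar g_n^r(w^r)\|\le Cs^4(\Xi_n^r+\|\delta^r\|). \tag{13}$$

The update is $\delta^{r+1}=\delta^r-s^4D^r$, where $D^r=s^{-1}\sum_n\omega_nI_n^rG_n^r$. Because $\mathbb EI_n^r=sx_n$, for $2\le k\le8$ we have

$$\mathbb E_rD^r=\nabla F_x(w^r)+O\big(ts^4(1+\|\delta^r\|)\big),\qquad \mathbb E_r\|D^r\|^k\le Cts^{1-k}(1+\|\delta^r\|^k). \tag{14}$$

*Step 2: Moments of the iterates.* Put $\lambda=ts^4\le Ns^3$. Write $\delta^{r+1}=m+Y$, with $m=\mathbb E_r\delta^{r+1}$. For large $R$, strong convexity, smoothness and (14) imply

$$\|m\|\le(1-c\lambda)\|\delta^r\|+C\lambda s^4,\qquad \mathbb E_r\|Y\|^k\le C\lambda s^{3(k-1)}(1+\|\delta^r\|^k).$$

By convexity, $\|m\|^8\le(1-c\lambda)\|\delta^r\|^8+C\lambda s^{32}$. Taylor's formula and $\mathbb E_rY=0$ give

$$\mathbb E_r\|m+Y\|^8\le\|m\|^8+C\big(\|m\|^6\,\mathbb E_r\|Y\|^2+\mathbb E_r\|Y\|^8\big).$$

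Combining these bounds,

$$\mathbb E_r\|\delta^{r+1}\|^8\le(1-c\lambda)\|\delta^r\|^8+C\lambda\big(s^3\|\delta^r\|^6+s^3\|\delta^r\|^8+s^{21}\big).$$

By Young's inequality, the right side is at most $(1-c\lambda/2)\|\delta^r\|^8+C\lambda s^{12}$ for small $s$. Since $\lambda R\ge t_0/s$, iteration yields

$$\|\delta^r\|_{L^8}\le Cs^{3/2}\qquad(R/2\le r\le R). \tag{15}$$

*Step 3: Averaging.* The vectors $D_0^r=s^{-1}\sum_n\omega_nI_n^r\bar g_n^r(w_x)$ are i.i.d. with mean $\nabla F_x(w_x)=0$. The vectors $X^r=D^r-\mathbb E_rD^r-D_0^r$ are martingale differences. By (13), for $k=2,4$,

$$\mathbb E\|D_0^r\|^k\le Cts^{1-k},\qquad \mathbb E_r\|X^r\|^k\le Cts^{1-k}(\|\delta^r\|+s^4)^k.$$

Rosenthal's inequality [21, Theorem 2.12], applied by coordinates, states that martingale differences satisfy

$$\mathbb E\Big\|\sum_rX^r\Big\|^4\le C\,\mathbb E\Big(\sum_r\mathbb E_r\|X^r\|^2\Big)^2+C\sum_r\mathbb E\|X^r\|^4.$$

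Let $\operatorname{av}$ denote the mean over $R/2\le r<R$. Using (15), $R=s^{-5}$ and $t\ge t_0$, we obtain

$$\|\operatorname{av}D_0^r\|_{L^4}\le Cts^2,\qquad \|\operatorname{av}X^r\|_{L^4}\le Cts^{7/2}.$$

Now sum the updates and linearize $\nabla F_x$ at $w_x$:

$$2s(\delta^{R/2}-\delta^R)=H_x(w^{\rm out}-w_x)+\operatorname{av}D_0^r+\operatorname{av}X^r+O\big(t\operatorname{av}\|\delta^r\|^2+ts^4\big).$$

Set $\zeta=-H_x^{-1}\operatorname{av}D_0^r$. Since $\|H_x^{-1}\|\le C/t$, it follows that

$$w^{\rm out}=w_x+\zeta+\zeta',\qquad \mathbb E\zeta=0,\qquad \|\zeta\|_{L^4}\le Cs^2,\qquad \|\zeta'\|_{L^4}\le Cs^{5/2}. \tag{16}$$

*Step 4: The loss.* Independence across clients and rounds gives

$$\mathbb E\zeta\zeta^\top=2s^4H_x^{-1}\Big(\sum_n\omega_n^2x_nS_n(w_x)\Big)H_x^{-1}+O(s^5).$$

Expand $F(w^{\rm out})$ at $w_x$ and take expectations. The linear term is $O(\|b_x\|s^{5/2})$. The quadratic term is $s^4V(x)+O(s^{9/2})$, and the remainder is $O(s^6)$. This proves (5). The second-moment bound follows from (16) and $\ell\le\frac L2\|w^{\rm out}-w^*\|^2$. ∎

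### C. Proof of Theorem 2

*Step 1: Existence.* The potential is continuous on a compact set, so it has a maximizer. At $x^*$ it equals $s^2W(x^*)-O(s^4)$, by Theorem 1. Since $\mathcal L\ge0$, every maximizer has $W(x)\ge W(x^*)-O(s^2)$. Admissibility gives $W(x^*)>0$, so maximizers stay away from zero.

*Step 2: A deviation inequality.* Consider any active sequence, with $t\ge t_0$ for large $R$, and write $b=b_x$. Let $x'$ be a feasible profile obtained by adding $\Delta$ to $x_n$, where $|\Delta|\le t/2$. The potential at $x'$ is no larger than at $x$.

Apply Theorem 1 at both points, with threshold $t_0/2$, and use Lemma 1. Since $s^2\Delta^2\le N^2\Delta^2/t^2$ and $s^{5/2}|\Delta|/t\le\Delta^2/t^2+s^5$, we obtain

$$\Delta\big(s^2\partial_nW(x)-\partial_n\Phi(x)\big)\le C\Big(\frac{\Delta^2}{t^2}+s^{5/2}\|b\|+s^{9/2}\Big)+s^4|V(x')-V(x)|. \tag{17}$$

The last term is always $O(s^4)$.

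*Step 3: Bounds on $t$ and $b$.* For $0<\nu\le1/2$, take $\Delta=-\nu x_n$ and sum (17) over $n$. Using $\langle x,\nabla\Phi\rangle=0$ and $-\langle x,\nabla W\rangle\ge ct^2-Ct$, we get

$$s^2(ct^2-Ct)\le C\Big(\nu+\frac{s^{5/2}\|b\|+s^4}{\nu}\Big). \tag{18}$$

The choice $\nu=s$ gives $t\le Cs^{-1/2}$. Hence all upward deviations of size at most $t/2$ are feasible for large $R$.

Next choose $n$ as in part 3 of Lemma 1, and take $\Delta=\nu_0t\|b\|$ for a small constant $\nu_0$. Since $\partial_nW\ge-Ct$, (17) gives

$$c\nu_0\|b\|^2\le C\big(\nu_0s^2t^2\|b\|+\nu_0^2\|b\|^2+s^{5/2}\|b\|+s^4\big).$$

For $\nu_0$ small enough, this implies $\|b\|\le Cs^2t^2$.

Return to (18) with $\nu=s^2t$. Its right side is now at most $Cs^2t$. Thus $t\le C$ and $\|b\|\le Cs^2$.

*Step 4: The limit.* Take any subsequence along which $x\to x^\circ$ and $b/s^2\to\beta$. Then $x^\circ\ne0$ and $b_{x^\circ}=0$, so $x^\circ\in\mathcal C$. Put $u=H_{x^\circ}^{-1}H\beta$. By (4),

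$$\partial_n\Phi(x)/s^2\to-\omega_n\langle u,z_n\rangle.$$

Use $\Delta=\nu s^2$ in (17), and also $\Delta=-\nu s^2$ when $x_n^\circ>0$. Divide by $\nu s^4$, let $R\to\infty$, and then let $\nu\downarrow0$. Continuity of $V$ gives

$$\partial_nW(x^\circ)+\omega_n\langle u,z_n\rangle\le0,$$

with equality when $x_n^\circ>0$. For any $x'\in\mathcal C$, concavity and the cone constraint now give

$$W(x')-W(x^\circ)\le\sum_n\big(\partial_nW(x^\circ)+\omega_n\langle u,z_n\rangle\big)(x_n'-x_n^\circ)\le0.$$

Therefore $x^\circ=x^*$, which proves convergence and (6). By (12), the distance from $H_xb$ to $Z$ is $O(s^4)$, so $H_{x^*}\beta\in Z$. Finally, (5) gives (7), and $V(x^*)>0$ gives $\mathcal L=\Theta(s^4)$. ∎

### D. Proof of Theorem 4

We use the binomial lower-tail bound: if $K$ is binomial with mean $m>0$, then $\Pr(K\le m-u)\le e^{-u^2/(2m)}$ for $u\ge0$.

*Lower bounds.* Part (a) follows from Proposition 1 and (10).

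For (b) and (c), differentiating the probability of each attendance pattern gives

$$q_n\partial_n\mathcal L(q)=\frac{\mathbb E[\ell\,(K_n-Rq_n)]}{1-q_n}.$$

At an equilibrium, $q_n\partial_nU_n\ge0$, including at the endpoints. Let $M=R\sum_nq_n$. Summing over clients and using $q_n\le\bar q<1$ yields

$$cM^2/R^2\le B+C\sum_n\mathbb E[\ell\,(Rq_n-K_n)_+]. \tag{19}$$

In case (b), Cauchy–Schwarz bounds each expectation by $\mathcal L\sqrt{\kappa M}$.

In case (c), split at $u=\sqrt{2(\kappa+6)M\log R}$. The event $Rq_n-K_n>u$ has probability at most $R^{-\kappa-6}$. By Cauchy–Schwarz, each expectation is at most

$$u\mathcal L+R\cdot R^{\kappa/2}R^{-(\kappa+6)/2}=u\mathcal L+R^{-2}.$$

Put $\Lambda=1$ in (b) and $\Lambda=\log R$ in (c). Then (19) and (10) imply

$$1/\mathcal L\le C(1+M)\le C\big(1+R\sqrt B+(R^2\mathcal L)^{2/3}\Lambda^{1/3}\big).$$

It follows that $1/\mathcal L\le C(R\sqrt B+R^{4/5}\Lambda^{1/5})$.

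*The posterior mean.* This rule has $\mathcal L(q)=\frac12\sum_na_n^2\varphi(q_n)$, where $\varphi(q_n)=\mathbb E(1+K_n)^{-1}$ is decreasing and at most $1/(Rq_n)$. It is robust, and the clients' problems separate. At zero prices, comparison with $q_n=R^{-1/3}$ shows that every best response has $\varphi(q_n)\le CR^{-2/3}$.

If $B\ge R^{-2/3}$, offer every client the price $\varepsilon\sqrt B$, for a small constant $\varepsilon$. Since $\varphi$ decreases, $q_n\ge\varepsilon\sqrt B/(2c_n)$. The halving deviation of Proposition 1, applied to each separate problem, gives $q_n\le C(\varepsilon\sqrt B+R^{-1/3})$. Total payment is thus at most $B$ for small $\varepsilon$, and $\mathcal L\le C/(R\sqrt B)$.

Given the attendance pattern, the estimation error is a centered Gaussian. Hence

$$\mathbb E[\ell^2\mid I]=3\,\mathbb E[\ell\mid I]^2. \tag{20}$$

Together with $\mathbb E(1+K_n)^{-2}\le2/(Rq_n)^2$ and (10), this shows that the paid equilibrium also satisfies restrictions (b) and (c). It remains to attain those two rates at zero budget.

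*Fixed-weight FedAvg.* Given the pattern, the output of (1) has the form $\sum_n\gamma_n\theta_n+\sum_{n,r}\gamma_{n,r}\xi_n^r$, with coefficients determined by the pattern. Thus

$$\mathbb E[\ell\mid I]=\frac12\sum_n(\gamma_n-a_n)^2+\frac12\sum_{n,r}\gamma_{n,r}^2.$$

Consider the auxiliary task in $\mathbb R^N$ with $F_n(w)=\frac12\|w-e_n\|^2$, where $e_n$ is the $n$th unit vector. Give it Gaussian gradient noise of covariance $\mathrm{Id}/N$ and initial point zero. FedAvg has the same coefficients on this task, so its loss $\ell'$ has the same conditional mean. The two games are therefore identical.

The auxiliary task satisfies Assumptions 1 and 2. Its gradients $z_n=a-e_n$ span a space of dimension $N-1$. Corollary 1 gives self-financed equilibria with $\mathcal L=\Theta(s^4)$. Identity (20) holds here too, so Theorems 1 and 2 give $\mathbb E\ell^2\le3\,\mathbb E\ell'^2\le Cs^8$. This proves (b).

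*The attendance quota.* Set all prices to zero, and let $T=\lceil R^{4/5}(\log R)^{1/5}\rceil$. If $K_n\ge T$, estimate $\theta_n$ by the mean of its first $T$ samples. Otherwise estimate it by zero. Output the $a$-weighted sum of these estimates. Then $\mathbb E\ell^2\le1$ and

$$\mathcal L(q)=\frac12\sum_na_n^2\Big(\frac1T+\Big(1-\frac1T\Big)Q(q_n)\Big),\qquad Q(q)=\Pr(\mathrm{Bin}(R,q)<T).$$

Client $n$ minimizes $c_nq^2+\chi_nQ(q)$, where $\chi_n=\frac12v_na_n^2(1-1/T)$. Comparison with $q=2T/R$, for which $Q\le e^{-T/4}$, gives

$$q_n\le CT/R,\qquad Q(q_n)\le CT^2/R^2\le R^{-1/3}$$

for large $R$. In particular, $q_n$ is interior. With $\rho=-Q'/Q$, its first-order condition is

$$2c_nq_n=\chi_n\rho(q_n)Q(q_n). \tag{21}$$

The function $Q$ is the survival function of the $\mathrm{Beta}(T,R-T+1)$ law. A log-concave density has a log-concave survival function [22], so $\rho$ is nondecreasing.

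Let $q_-=(T-2\sqrt T)/R$ and $q_+=(T+2\sqrt{T\log R})/R$. Chebyshev's inequality gives $Q(q_-)\ge3/4$, and the lower-tail bound gives $Q(q_+)\le1/R$. Define $q^\circ$ by $Q(q^\circ)=R^{-1/3}$. Then $q_-<q^\circ\le\min\{q_+,q_n\}$, and

$$\rho(q_n)\ge\rho(q^\circ)\ge\frac{\log Q(q_-)-\log Q(q^\circ)}{q^\circ-q_-}\ge cR\sqrt{\frac{\log R}{T}}.$$

By (21), $Q(q_n)\le CT^{3/2}/(R^2\sqrt{\log R})\le C/T$. Hence $\mathcal L=O(1/T)$, which proves (c). ∎

## References

[1] B. Luo, Y. Feng, S. Wang, J. Huang, and L. Tassiulas, "Incentive mechanism design for unbiased federated learning with randomized client participation," in *Proc. IEEE ICDCS*, 2023. arXiv:2304.07981.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," in *Proc. AISTATS*, 2017.

[3] S. Wang and M. Ji, "A lightweight method for tackling unknown participation statistics in federated averaging," in *Proc. ICLR*, 2024.

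[4] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. NeurIPS*, 2021.

[5] M. Xiang, S. Ioannidis, E. Yeh, C. Joe-Wong, and L. Su, "Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning," arXiv:2609.04763, 2026.

[6] A. Murhekar, Z. Yuan, B. Ray Chaudhury, B. Li, and R. Mehta, "Incentives in federated learning: Equilibria, dynamics, and mechanisms for welfare maximization," in *Proc. NeurIPS*, 2023.

[7] L. Alkarmi, P.-Y. Chen, and M. Liu, "Understanding federated learning through the lens of mechanism design: The role of data heterogeneity," arXiv:2608.00364, 2026.

[8] F. Maleki, K. Raghavan, and F. Yousefian, "Incentive-aware federated averaging with performance guarantees under strategic participation," arXiv:2603.20873, 2026.

[9] N. Gast, S. Ioannidis, P. Loiseau, and B. Roussillon, "Linear regression from strategic data sources," *ACM Transactions on Economics and Computation*, 2020.

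[10] B. Roussillon, N. Gast, P. Loiseau, and P. Mertikopoulos, "Asymptotic degradation of linear regression estimates with strategic data sources," arXiv:2106.14636, 2021.

[11] M. Chessa, J. Grossklags, and P. Loiseau, "A game-theoretic study on non-monetary incentives in data analytics projects with privacy implications," arXiv:1505.02414, 2015.

[12] S. P. Karimireddy, W. Guo, and M. I. Jordan, "Mechanisms that incentivize data sharing in federated learning," arXiv:2207.04557, 2022.

[13] Y. Chen, X. Zhu, and K. Kandasamy, "Mechanism design for collaborative normal mean estimation," arXiv:2306.06351, 2023.

[14] H. Li, "A theory of conservatism," *Journal of Political Economy*, 2001.

[15] A. Frankel and N. Kartik, "Improving information from manipulable data," arXiv:1908.10330, 2019.

[16] B. Holmström, "Moral hazard and observability," *Bell Journal of Economics*, 1979.

[17] J. A. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Review of Economic Studies*, 1999.

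[18] P. Legros and S. A. Matthews, "Efficient and nearly-efficient partnerships," *Review of Economic Studies*, 1993.

[19] D. Monderer and L. S. Shapley, "Potential games," *Games and Economic Behavior*, 1996.

[20] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, 1992.

[21] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[22] M. Bagnoli and T. Bergstrom, "Log-concave probability and its applications," *Economic Theory*, 2005.

[23] T. Sugaya and A. Wolitzky, "Monitoring versus discounting in repeated games," *Econometrica*, 2023.
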